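\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\CL}{\mathrm{CL}}
\DeclareMathOperator{\img}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{proc}{Procedure CBA}

\title{\bf Converse Lie-algebraic theorems for\\ feedback stabilisation of switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
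\maketitle

\begin{abstract}
This paper determines the input matrices for which Lie-algebraic feedback design is necessary, as well as sufficient, for stabilising a switched linear system under arbitrary, observed switching. Suppose that the orthogonal complements of the input subspaces are linearly independent, or that all have dimension at most one. Two converse theorems then hold for arbitrary state matrices. First, if static feedback can produce a common quadratic Lyapunov function, then static feedback can make the closed-loop matrices stable and block triangular with conformal diagonal blocks. In continuous time, this is the solvable-plus-compact condition of Agrachev and Liberzon. Second, in discrete time, if any causal controller achieves exponential stability, then so does a periodic linear feedback with memory whose transition matrices over a period generate a solvable Lie algebra. Both constructions lose arbitrarily little in decay rate. For every other choice of input matrices, both statements fail for some system, not necessarily controllable. We also find the exact dimensions for which the static design is feasible on a nonempty open set of systems. With $N$ equally actuated subsystems and large order $n$, this takes about $(1-1/\sqrt N)n$ inputs each, whereas solvability needs at least about $(1-1/N)n$.
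\end{abstract}

\section{Introduction}

This paper concerns the switched system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad i(k)\in\Ind:=\{1,\dots,N\},
\end{equation}
and its continuous-time counterpart $\dot x=A_{i(t)}x+B_{i(t)}u$, where $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times m_i}$. Switching is arbitrary, and the controller knows which subsystem is active. Controllability is not assumed. A static feedback $u=K_ix$ gives the closed-loop matrices
\[
A_i^\CL=A_i+B_iK_i .
\]

Gains that produce a common quadratic Lyapunov function (CQLF) can be found from linear matrix inequalities (LMIs) \cite{DRI}. A more structural route starts from the fact that stable matrices generating a solvable Lie algebra have a CQLF \cite{LHM}. For continuous time, Agrachev and Liberzon \cite{AL} extended this to Lie algebras with a compact Levi factor, called \emph{solvable plus compact}. They also showed that no other Lie algebra containing the identity guarantees stability in this way. Under either condition, stability under switching is decided by the eigenvalues of the individual subsystems.

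Haimovich, Braslavsky and Felicioni \cite{HBF} turned solvability into a design method that assigns one common eigenvector at a time. Haimovich and Braslavsky \cite{HB10} pointed out that the target structure is restrictive and fragile. They developed an approximate version for single-input systems, which succeeds near any controllable system that has an exact solution, and they left open when such a nearby system exists. In one of their examples, however, eigenvector assignment and the LMIs stop working at the same parameter value. This suggests that exact structure may sometimes cost nothing.

\begin{problem}\label{prb}
For which input matrices does every stabilisable system admit a stabilising feedback with exact Lie-algebraic structure? For which dimensions is such a design possible on an open set of systems?
\end{problem}

The closest earlier results are sufficient conditions. Put $r_i=n-\operatorname{rank}B_i$. If $\sum_i r_i<n$, a common eigenvector can be assigned with arbitrary eigenvalues \cite{HBF}. Transversality of subspaces was used in \cite{HB11} to keep this inequality valid throughout the iteration, and further conditions for generic triangularisation appear in \cite{H16}. Simultaneous diagonalisation by feedback is studied in \cite{HGWTR}. Exact characterisations of stabilisability are available through hierarchies of LMIs \cite{LD,ADG}, but these assign no algebraic structure. Picchiotti, Alves Lima and Girard \cite{PAG} proved that arbitrarily fast stabilisability of \eqref{eq:sys} implies deadbeat stabilisability by static linear feedback. Their result can be read as a converse Lie-algebraic theorem at decay rate zero.

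The main contribution of this paper is a pair of converse theorems valid at every decay rate. Let $\Cs_i=(\img B_i)^\perp$, so that $\dim\Cs_i=r_i$, and consider two conditions on the input matrices alone:
\begin{itemize}
\item[(T)] the subspaces $\Cs_1,\dots,\Cs_N$ are linearly independent;
\item[(U)] $r_i\le1$ for all $i\in\Ind$.
\end{itemize}
Condition (T) is transversality of the input subspaces. For $N=2$ it reads $\img B_1+\img B_2=\R^n$. It requires $\sum_i r_i\le n$, and then holds for almost all input matrices. It thus includes the case $\sum_i r_i=n$, in which stabilisability is no longer generic.

Under (T) or (U), static design for the solvable-plus-compact structure, or its discrete-time analogue, is as powerful as LMI design (Theorem~\ref{thm:static}). Under the same conditions, in discrete time, periodic design for solvability is as powerful as arbitrary causal control (Theorem~\ref{thm:periodic}). No other input matrices have either property for all $A_i$ (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:open} answers the second part of Problem~\ref{prb} for static feedback.

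Section~\ref{sec:design} gives the static design algorithm and Section~\ref{sec:main} states the theorems. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The longer proofs are in the Appendix.

\paragraph*{Notation}
$\rho(M)$ is the spectral radius of $M$, $\img M$ its image and $M^\dagger$ its pseudoinverse. Norms are Euclidean unless stated otherwise, $[S,X]=SX-XS$ and $a_+=\max\{a,0\}$. The rows of $E_i\in\R^{r_i\times n}$ form a basis of $\Cs_i$, so that $\ker E_i=\img B_i$. Equations involving $E_i$ are void if $r_i=0$. The matrices $E$ and $F$ are obtained by stacking the $E_i$ and the $E_iA_i$, respectively, and $\Pi_i$ is the coordinate projection onto the $i$-th block of such a stack. Finally,
\[
\Ly(M,X):=\begin{cases}MXM^T&\text{in discrete time,}\\ MX+XM^T&\text{in continuous time.}\end{cases}
\]

\section{Feedback Control Design}\label{sec:design}

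Let $\eta\in\R$, with $\eta>0$ in discrete time. A finite family of real matrices $M_i$ is \emph{quadratic at level $\eta$} if some $X>0$ satisfies $\Ly(M_i,X)<\eta X$ for all $i$. For $\eta=1$ in discrete time, or $\eta=0$ in continuous time, this says that $x^TX^{-1}x$ is a CQLF. Lower levels certify faster decay.

\begin{defn}
A real square matrix $\Lambda$ is \emph{conformal with parameter $\theta$} if $\Ly(\Lambda,I)=\theta I$. A family is \emph{block conformal} if one real similarity makes all its members block upper triangular, with a common partition and conformal diagonal blocks. It is block conformal \emph{at level $\eta$} if, in addition, all the parameters are less than $\eta$.
\end{defn}

In discrete time, a conformal matrix is $\sqrt\theta$ times an orthogonal matrix. In continuous time, it is $\theta I/2$ plus a skew-symmetric matrix. Its eigenvalues satisfy $|\lambda|^2=\theta$ or $2\re\lambda=\theta$, respectively. The level of a block conformal family can therefore be read from the eigenvalues of its members. The next lemma records the standard link with Lie algebras, which is essentially contained in \cite{AL}.

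\begin{lemma}\label{lem:lie}
Let $\mathfrak g$ be the real Lie algebra generated by a finite family of real matrices.
\begin{enumerate}[i)]
\item If the family is block conformal at level $\eta$, it is quadratic at level $\eta$.
\item In continuous time, the family is block conformal if and only if $\mathfrak g$ is solvable plus compact.
\item If $\mathfrak g$ is solvable, the family is block conformal in both time domains.
\end{enumerate}
\end{lemma}
\begin{proof}
For i), conjugation by $\diag(I,\epsilon I,\epsilon^2I,\dots)$ makes the off-diagonal blocks arbitrarily small.

If the family is block conformal in continuous time, taking diagonal blocks maps $\mathfrak g$ into a sum of algebras $\R I\oplus\mathfrak{so}(d)$, with nilpotent kernel. The Levi factor thus embeds in a compact Lie algebra and is compact.

Conversely, block triangularise $\mathfrak g$ with diagonal blocks that are irreducible over $\R$. The image of $\mathfrak g$ in one block is the direct sum of its centre and a semisimple algebra $\mathfrak s$ \cite{Jac}, and $\mathfrak s$ is a quotient of the Levi factor. By Schur's lemma, the centre lies in $\R I+\R J$, where $J$ commutes with the block and either $J=0$ or $J^2=-I$. If $\mathfrak s$ is compact, Weyl's theorem shows that $\mathfrak s+\R J$ generates a compact group. An invariant inner product makes $\mathfrak s+\R J$ skew-symmetric, proving ii). If $\mathfrak g$ is solvable, then $\mathfrak s=0$ and the blocks $aI+bJ$ are conformal in both senses.
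\end{proof}

\subsection{The algorithm}

If the matrices $A_i^\CL$ are quadratic at level $\eta$, then $E_iA_i^\CL=E_iA_i$ gives
\begin{equation}\label{eq:lmi}
X>0,\qquad E_i\big[\Ly(A_i,X)-\eta X\big]E_i^T<0,\quad i\in\Ind .
\end{equation}
The algorithm starts from any solution of these LMIs. Call $(T,\{\Lambda_i\})$ an \emph{assignable block} if $T\in\R^{n\times d}$ has rank $d\ge1$ and
\begin{equation}\label{eq:block}
E_iA_iT=E_iT\Lambda_i,\qquad i\in\Ind .
\end{equation}
Equivalently, $(A_i+B_iL_i)T=T\Lambda_i$ for some gains $L_i$. The iteration below is that of \cite{HBF}, with common eigenvectors replaced by assignable blocks.

\begin{algo}[Block conformal design]\label{alg}
The data are $A_i$, $B_i$, $X$ and $\eta$ satisfying \eqref{eq:lmi}. Set $K_i\leftarrow0$ and $W\leftarrow I$, and repeat the following steps until the state dimension is zero.
\begin{enumerate}
\item Compute an assignable block $(T,\{\Lambda_i\})$ by Procedure CBA below.
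\item Choose $L_i$ with $(A_i+B_iL_i)T=T\Lambda_i$, and set $K_i\leftarrow K_i+L_iW^T$.
\item Let the columns of $U$ be an orthonormal basis of $(\img T)^\perp$, and set
\[
A_i\leftarrow U^T(A_i+B_iL_i)U,\quad B_i\leftarrow U^TB_i,\quad X\leftarrow U^TXU,\quad W\leftarrow WU .
\]
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:defl}
Step 3 preserves each of {\rm(T)}, {\rm(U)} and \eqref{eq:lmi}.
\end{lemma}
\begin{proof}
Mark the new data with bars. Then $\bar\Cs_i=\{p:Up\in\Cs_i\}$, which settles (T) and (U). The subspace $\img U$ is invariant under $(A_i+B_iL_i)^T$. For $p\in\bar\Cs_i$ we therefore have $A_i^TUp=(A_i+B_iL_i)^TUp=U\bar A_i^Tp$, and so
\[
p^T[\Ly(\bar A_i,\bar X)-\eta\bar X]p=(Up)^T[\Ly(A_i,X)-\eta X](Up).\qedhere
\]
\end{proof}

\subsection{Conformal block assignment}

Conformal blocks correspond to the case of equality in \eqref{eq:lmi}:
\begin{equation}\label{eq:gram}
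0\ne Y\ge0,\qquad E_i\big[\Ly(A_i,Y)-\theta_iY\big]E_i^T=0,\quad i\in\Ind ,
\end{equation}
where $\theta_i\ge0$ in discrete time.

\begin{lemma}\label{lem:gram}
\leavevmode
\begin{enumerate}[i)]
\item If \eqref{eq:block} holds with $\Lambda_i$ conformal with parameter $\theta_i$, then $Y=TT^T$ solves \eqref{eq:gram}.
\item Every solution of \eqref{eq:gram} arises in this way, provided, in continuous time, that $Y>0$.
\item If $0\ne v\in\C^n$ and $E_iA_iv=\lambda_iE_iv$ for all $i$, there is an assignable block with $d\le2$ and commuting conformal $\Lambda_i$, whose eigenvalues lie in $\{\lambda_i,\bar\lambda_i,\re\lambda_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part i) follows by substitution. For ii), write $Y=TT^T$ with $T$ of full column rank. In discrete time, the rows of $E_iA_iT$ and of $\sqrt{\theta_i}E_iT$ have the same Gram matrix, so the two matrices differ by an orthogonal right factor. In continuous time, put $P=E_iT$ and $Q=E_i(A_i-\theta_iI/2)T$. Then $P$ has full row rank and $QP^T$ is skew-symmetric. Hence
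\[
S=P^\dagger Q-(P^\dagger Q)^T-P^\dagger QP^T(P^\dagger)^T
\]
is skew-symmetric and satisfies $PS=Q$. Take $\Lambda_i=\theta_iI/2+S$.

For iii), if the real and imaginary parts of $v$ are independent, use them as the columns of $T$. Then $\Lambda_i=\left[\begin{smallmatrix}a_i&b_i\\-b_i&a_i\end{smallmatrix}\right]$, where $\lambda_i=a_i+b_i\sqrt{-1}$. Otherwise, scale $v$ to be real and take $T=v$, $\Lambda_i=\re\lambda_i$.
\end{proof}

The following procedure either removes the slack in \eqref{eq:lmi} by solving a linear equation, or obtains a block from an eigenvalue problem.

\begin{proc}
Under (U), take $Y=X$ and solve the scalar equations \eqref{eq:gram} for $\theta_i$, choosing any admissible $\theta_i<\eta$ when $r_i=0$. Otherwise assume (T). Choose $\theta<\eta$, positive in discrete time, such that
\[
R_i:=E_i[\theta X-\Ly(A_i,X)]E_i^T\ge0,\qquad i\in\Ind .
\]

\emph{Discrete time.}
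\begin{enumerate}
\item[D1.] If $Fv=0$ for some $v\ne0$, take this $v$ and $\lambda_i=0$. Otherwise, put $G=EF^{-1}$ and define $\Theta(D)=\sum_i\Pi_iGDG^T\Pi_i$ on block diagonal symmetric matrices.
\item[D2.] If $\theta\rho(\Theta)<1$, solve $D-\theta\Theta(D)=\diag(R_i)$. Take $Y=X+F^{-1}DF^{-T}$ and $\theta_i=\theta$.
\item[D3.] If $\theta\rho(\Theta)\ge1$, find $0\ne D\ge0$ with $\Theta(D)=\rho(\Theta)D$. Take $Y=F^{-1}DF^{-T}$ and $\theta_i=1/\rho(\Theta)$.
\end{enumerate}

\emph{Continuous time.}
\begin{enumerate}
\item[C1.] If $\sum_ir_i<n$, take $0\ne v\in\ker(F-\theta E/2)$ and $\lambda_i=\theta/2$. Otherwise, put $H=FE^{-1}$, with diagonal blocks $H_{ii}$.
\item[C2.] If all eigenvalues of all $H_{ii}$ have real part greater than $\theta/2$, solve $H_{ii}D_i+D_iH_{ii}^T-\theta D_i=R_i$. Take $Y=X+E^{-1}\diag(D_i)E^{-T}$ and $\theta_i=\theta$.
\item[C3.] Otherwise, let $H_{ll}$ have an eigenvalue with real part at most $\theta/2$. Find $\omega>0$ and an eigenpair $(\zeta,z)$ of $H+\omega(I-\Pi_l)$ with $\re\zeta<\eta/2$. Take $v=E^{-1}z$, $\lambda_l=\zeta$, and $\lambda_i=\zeta-\omega$ for $i\ne l$.
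\end{enumerate}
Return the block that Lemma~\ref{lem:gram} associates with $Y$ or $v$.
\end{proc}

\begin{lemma}\label{lem:cba}
Suppose that \eqref{eq:lmi} holds, together with {\rm(T)} or {\rm(U)}. Then Procedure CBA is well defined and returns an assignable block whose $\Lambda_i$ are conformal with parameters less than $\eta$.
\end{lemma}
\begin{proof}
Case (U) and steps D1 and C1 are immediate. Under (T), $E$ has full row rank and $F$ has at most $n$ rows, so the inverses in D1 and C1 exist when they are needed.

The map $\Theta$ preserves the cone of block diagonal positive semidefinite matrices. Adding $F^{-1}DF^{-T}$ to $Y$ adds $D-\theta\Theta(D)$ to
\begin{equation}\label{eq:res}
\diag\big(E_i[\Ly(A_i,Y)-\theta Y]E_i^T\big).
\end{equation}
In D2, the Neumann series gives $D\ge0$, so $Y>0$, and \eqref{eq:res} vanishes. In D3, $D$ exists because a linear map preserving a proper cone has an eigenvector in that cone for its spectral radius \cite[Ch.~1]{BP}. The same computation, with $1/\rho(\Theta)\le\theta$ in place of $\theta$, gives \eqref{eq:gram}.

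In C2, the Lyapunov equations have solutions $D_i\ge0$, so $Y>0$. The term added to $X$ adds $\diag(R_i)$ to \eqref{eq:res}, which therefore vanishes. In C3,
\[
\omega^{r_l-n}\det\big(H+\omega(I-\Pi_l)-\zeta I\big)\longrightarrow\det(H_{ll}-\zeta I)\qquad(\omega\to\infty),
\]
locally uniformly in $\zeta$. By Hurwitz's theorem on zeros, the eigenpair exists for large $\omega$. The blocks of its defining equation read $E_iA_iv=\lambda_iE_iv$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:static}
Let {\rm(T)} or {\rm(U)} hold, and let the $A_i$ be arbitrary. In either time domain, the following are equivalent.
\begin{enumerate}[i)]
\item Some real gains $K_i$ make the $A_i^\CL$ quadratic at level $\eta$.
\item The LMIs \eqref{eq:lmi} are feasible.
\item Some real gains $K_i$ make the $A_i^\CL$ block conformal at level $\eta$.
\end{enumerate}
In particular, in continuous time, static feedback can produce a CQLF if and only if it can produce Hurwitz matrices that generate a solvable-plus-compact Lie algebra.
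\end{thm}
\begin{proof}
We have seen that i) implies ii). Given ii), Lemmas~\ref{lem:defl} and~\ref{lem:cba} show that Algorithm~\ref{alg} terminates within $n$ iterations. If $\bar K_i$ are the gains it computes for the reduced system $(\bar A_i,\bar B_i)$, its output is $K_i=L_i+\bar K_iU^T$. In the basis $[T\;U]$, the matrix $A_i^\CL$ is block upper triangular with diagonal blocks $\Lambda_i$ and $\bar A_i+\bar B_i\bar K_i$. Induction on $n$ gives iii). The remaining assertions follow from Lemma~\ref{lem:lie}.
\end{proof}

Feasibility of \eqref{eq:lmi} is an open condition. Under (T) or (U), the existence of an \emph{exact} stable block conformal design therefore survives all small perturbations of the system, although the gains must be recomputed. The passage from contractive to conformal blocks was suggested by the theory of the complex structured singular value, where worst-case perturbations can be taken to be multiples of unitary matrices \cite{PD}.

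Theorem~\ref{thm:static} is false with ``solvable'' in place of ``block conformal'' (Section~\ref{sec:ex2}). In discrete time, solvability is recovered by giving the controller finite memory. The comparison then extends to all controllers.

\begin{defn}
A \emph{causal controller} chooses $u_k$ as an arbitrary function of $x_0,\dots,x_k$ and $i(0),\dots,i(k)$. The \emph{optimal rate} $\rho^\star$ is the infimum of those $\gamma>0$ for which some causal controller and some constant $c$ give $\|x_k\|\le c\gamma^k\|x_0\|$ for all $k$, all $x_0$ and all switching sequences.
\end{defn}

\begin{defn}
A \emph{periodic feedback} of period $k$ has a real gain $K_w$ for each word $w$ over $\Ind$ of length $1\le|w|\le k$, and applies
\[
u_{qk+s}=K_{i(qk)\cdots i(qk+s)}\,x_{qk},\qquad q\ge0,\quad 0\le s<k .
\]
Its transition matrices are $\Psi_\emptyset=I$ and $\Psi_{wi}=A_i\Psi_w+B_iK_{wi}$. Those with $|w|=k$ are its \emph{monodromy matrices}. Period one is static feedback.
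\end{defn}

\begin{thm}\label{thm:periodic}
Consider the discrete-time system \eqref{eq:sys}. Let {\rm(T)} or {\rm(U)} hold, let the $A_i$ be arbitrary, and let $\gamma>0$.
\begin{enumerate}[i)]
\item We have $\rho^\star<\gamma$ if and only if there is a periodic feedback, of some period $k$, whose monodromy matrices generate a solvable Lie algebra and have spectral radii less than $\gamma^k$.
\item If {\rm(T)} holds and $\rho^\star\le\gamma e^{-\delta}$ with $\delta>0$, one can take $k\le c_n(1+1/\delta)$, where $c_n$ depends only on $n$.
\item Suppose that $E$ and $F$ are square and invertible, and that the matrices $G_i=F^{-1}\Pi_iE$ have no common invariant subspace other than $\{0\}$ and $\R^n$. Then $\rho^\star=1/\sigma$, where
\begin{equation}\label{eq:sigma}
\sigma:=\lim_{k\to\infty}\Big(\sum_{i_1,\dots,i_k}\|G_{i_1}\cdots G_{i_k}\|\Big)^{1/k}.
\end{equation}
\end{enumerate}
\end{thm}

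With $\gamma=1$, part i) says that common eigenvector assignment over a period stabilises every system in this class that can be exponentially stabilised at all. No CQLF is assumed. The bound in ii) is independent of $N$ and of the system matrices, although the number of gains grows like $N^k$. The number $\sigma$ is, up to normalisation, the $1$-radius of the $G_i$ \cite{Pro}.

The next theorem shows that the hypothesis on the input matrices cannot be weakened.

\begin{thm}\label{thm:sharp}
Fix input matrices for which both {\rm(T)} and {\rm(U)} fail.
\begin{enumerate}[i)]
\item In discrete time, for every $\Gamma>1$ there are $A_i$, themselves quadratic at level $\Gamma^{-2}$, with the following property. Every periodic feedback, of any period $k$, with block conformal monodromy matrices satisfies $\max_{|w|=k}\rho(\Psi_w)\ge\Gamma^k$.
\item In continuous time, there are $A_i$ with a CQLF for which no static feedback gives Hurwitz matrices generating a solvable-plus-compact Lie algebra.
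\item In discrete time, if $\sum_ir_i>n$, there is a nonempty open set of families $(A_i)$ with a CQLF for which no static feedback gives stable block conformal matrices.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:lie}, part i) covers solvable designs too. In discrete time there is thus no intermediate case: for given input matrices, the designs of Theorems~\ref{thm:static} and~\ref{thm:periodic} either never lose decay rate or can lose an unbounded factor. The systems constructed for i) and ii) contain an uncontrollable pair. The open set in iii) contains systems with all pairs controllable, provided that every $B_i\ne0$.

Exact design remains possible on open sets of systems well beyond (T) and (U).

\begin{thm}\label{thm:open}
Fix $n\ge2$ and $1\le m_i\le n$, and consider all systems with $B_i$ of full column rank, so that $r_i=n-m_i$. In either time domain, the set of systems for which static feedback can give stable block conformal matrices has nonempty interior if
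\begin{equation}\label{eq:thr}
\sum_{i=1}^N(r_i-1)_+(r_i+2)\le(n-1)(n+2),
\end{equation}
and has measure zero otherwise. The set for which static feedback can give a solvable Lie algebra has measure zero whenever $\sum_i(r_i-1)_+>n-1$.
\end{thm}

For fixed $N$ and $m_i=m$, condition \eqref{eq:thr} reads $m\ge(1-1/\sqrt N)n+O(1)$. Solvability on an open set requires $m\ge(1-1/N)(n-1)$.

\section{Examples}\label{sec:ex}

\subsection{A threshold shared by all controllers}

The planar example of \cite[Section~4.2]{HB10} has
\[
E=I,\qquad F=\begin{bmatrix}0.5&\alpha\\ \alpha&0.5\end{bmatrix},\qquad r_1=r_2=1 .
\]
There, both the LMIs and eigenvector assignment were found to work for $\alpha=1.4999$ and to fail for $\alpha=1.5$. Let $\alpha>0.5$. The vector $(1,-1)^T$ is an assignable common eigenvector with eigenvalues $0.5-\alpha$, and the reduced system is fully actuated. On the other hand, $\|Fx\|_\infty\ge(\alpha-0.5)\|x\|_\infty$, and subsystem $i$ sets the $i$-th state to $(Fx)_i$ whatever the input. Hence $\rho^\star=\alpha-0.5$. The observed threshold applies to every causal controller.

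\subsection{No static solvable design exists}\label{sec:ex2}

Let $n=4$, $x=(y,z)\in\R^2\times\R^2$, $\Omega_1=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, $\Omega_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and
\[
A_1=\begin{bmatrix}3\Omega_1&-2.1\Omega_1\\0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\I\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&0\\-2.1\Omega_2&3\Omega_2\end{bmatrix},\quad
B_2=\begin{bmatrix}I\\0\end{bmatrix}.
\]
Both pairs are controllable and (T) holds. An assignable common eigenvector satisfies $(3I-\lambda_1\Omega_1)y=2.1z$ and $(3I-\lambda_2\Omega_2)z=2.1y$. The product of these two matrices then has eigenvalue $4.41$, and its trace is $18$. Its determinant gives
\[
(9-\lambda_1^2)(9-\lambda_2^2)=4.41\cdot13.59<64,
\]
which is impossible for $|\lambda_i|\le1$. So no stabilising static feedback gives a solvable Lie algebra.

The gains $K_1=[3\Omega_1\;\;{-2.1}\Omega_1]$ and $K_2=[{-2.1}\Omega_2\;\;3\Omega_2]$ map every state into the subspace $y=z$, where the closed loop acts as $0.9\Omega_i$. This is a stable block conformal design, as in Theorem~\ref{thm:static}. The four products $\Omega_i\Omega_l$ commute, so the same controller is solvable over period two, as in Theorem~\ref{thm:periodic}.

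\subsection{Numbers of inputs}

For two equally actuated subsystems of order $100$, block conformal design is feasible on an open set with $30$ inputs each, while solvability needs at least $50$. For single-input systems with $N\ge2$, condition \eqref{eq:thr} holds only if $n=2$ or $(n,N)=(3,2)$. In all other single-input cases, exact static design fails for almost every system, which supports the use of approximation in \cite{HB10}.

\section{Conclusions}\label{sec:concl}

Conditions (T) and (U) describe exactly the input matrices for which Lie-algebraic structure can always be imposed without loss. Under either condition, static block conformal design matches LMI design, and, in discrete time, periodic solvable design matches every causal controller. Inequality \eqref{eq:thr} marks the larger range in which exact static design is feasible on an open set. Two questions remain: how large that set is, and how the classification for periodic feedback changes if all subsystems are required to be controllable.

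\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:periodic}}

Suppose that a periodic feedback as in i) exists. By Lemma~\ref{lem:lie}, its monodromy matrices have norm at most $\gamma_0^k$ in a common norm, for some $\gamma_0<\gamma$. The states within a period are bounded by a constant times the state at its start. Hence $\rho^\star\le\gamma_0<\gamma$.

For the converse we use a class of systems that is closed under grouping time steps. A \emph{tree system} $\Sigma$ consists of a finite-dimensional real space $\X$, a finite alphabet $\I$, linear maps $A_i$ on $\X$ for $i\in\I$, and a subspace $\B\subset\X^\I$. A \emph{tree} of depth $k$ is a family $(x_w)_{|w|\le k}$ such that
\[
(x_{wi}-A_ix_w)_{i\in\I}\in\B\qquad\text{for }|w|<k .
\]
Its root is $x_\emptyset$ and its leaves are the $x_w$ with $|w|=k$. A \emph{$k$-step closed loop} is a family of linear maps $(\Psi_w)_{|w|=k}$ such that every $x$ is the root of a tree with leaves $\Psi_wx$. Trees form a vector space, so choosing one tree for each vector in a basis of $\X$ defines a closed loop.

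Let $\beta_k$ be the infimum of $\max_w\|\Psi_w\|$ over all $k$-step closed loops. This sequence is submultiplicative, so $\varrho(\Sigma):=\lim\beta_k^{1/k}$ exists. The \emph{lift} $\Sigma^k$ has alphabet $\I^k$, the $k$-step open-loop products as its maps, and the leaves of the trees rooted at $0$ as its subspace. Its $q$-step closed loops are the $qk$-step closed loops of $\Sigma$, so $\varrho(\Sigma^k)=\varrho(\Sigma)^k$. Call $\Sigma$ \emph{transverse} if
\[
\B+\{(x,\dots,x):x\in\X\}=\X^\I .
\]

System \eqref{eq:sys} is the tree system with $\B=\prod_i\img B_i$. Its $k$-step closed loops are exactly the families of monodromy matrices of periodic feedbacks. Applying a causal controller to each vector of an orthonormal basis produces trees, and this shows that $\varrho(\Sigma)\le\rho^\star$. Taking orthogonal complements shows that transversality is equivalent to (T).

\subsubsection*{The case {\rm(U)}}

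Choose $v$ with $E_iv\ne0$ whenever $r_i=1$. Put $M_i=v(E_iv)^{-1}E_iA_i$ for these $i$, and $M_i=0$ for the others. Then $E_iM_i=E_iA_i$, so the $M_i$ form a one-step closed loop. Let $\rho^\star<\gamma_0<\gamma$. For large $k$, take a $(k-1)$-step closed loop with norms at most $\gamma_0^{k-1}$ and follow it by the $M_i$. The resulting matrices have image in $\R v$, so they are simultaneously triangular. Their norms are less than $\gamma^k$ for large $k$.

\subsubsection*{The case {\rm(T)}}

We use two facts about the joint spectral radius $\hat\rho(\mathcal S)$ of a compact set $\mathcal S\subset\C^{n\times n}$. First, $\hat\rho(\mathcal S)$ is the infimum of $\max_{S\in\mathcal S}\|S\|$ over all induced norms \cite{RS}. Second, by Bochi's inequality \cite{Boc}, there are constants $b_n\ge1$ and $q_n$, depending only on $n$, such that some product $P$ of $q$ elements of $\mathcal S$, with $1\le q\le q_n$, satisfies
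\begin{equation}\label{eq:bochi}
\rho(P)^{1/q}\ge\hat\rho(\mathcal S)/b_n .
\end{equation}

\begin{claim}\label{clm:eig}
Let $\Sigma$ be transverse, with $\dim\X=n\ge1$ and $\varrho(\Sigma)\le\gamma e^{-\delta}$. There is $k\le a_n(1+1/\delta)$, with $a_n$ depending only on $n$, such that $\Sigma^k$ is transverse and has a one-step closed loop $(M_w)$ with a common invariant subspace $\mathcal V\ne\{0\}$, on which the $M_w$ commute and have spectral radii less than $\gamma^k$.
\end{claim}
\begin{proof}
Consider the map $\X\to\X^\I/\B$ induced by $x\mapsto(A_ix)_i$. If it annihilates some $v\ne0$, take $k=1$, $\mathcal V=\R v$ and $M_iv=0$, with $M_i=A_i$ on a complement of $\mathcal V$.

Otherwise the map is bijective, since transversality gives $\dim(\X^\I/\B)\le n$. There are then linear maps $G_i$ such that
\[
(y_i-A_ix)_i\in\B\iff x=\sum_iG_iy_i .
\]
The map $(y_i)\mapsto\sum_iG_iy_i$ is onto and has kernel $\B$, so transversality says that $\sum_iG_i$ is invertible. Write $G_w=G_{i_1}\cdots G_{i_k}$ for $w=i_1\cdots i_k$. Working back from the leaves, a tree with root $x$ and leaves $y_w$ exists if and only if
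\begin{equation}\label{eq:bez}
x=\sum_{|w|=k}G_wy_w .
\end{equation}
Since $\sum_{|w|=k}G_w=(\sum_iG_i)^k$ is invertible, every lift is transverse.

By \eqref{eq:bez}, every closed loop satisfies $I=\sum_wG_w\Psi_w$. Thus $1\le\beta_k\sum_{|w|=k}\|G_w\|$. With $\sigma$ as in \eqref{eq:sigma}, this gives
\begin{equation}\label{eq:low}
\sigma\varrho(\Sigma)\ge1,\qquad\text{and hence}\qquad\sigma\ge e^\delta/\gamma .
\end{equation}

Let $\mathcal S_h=\{\sum_{|w|=h}z_wG_w:z_w\in\C,\ |z_w|\le1\}$. Take any norm on $\C^n$, and an Auerbach basis for it, that is, unit vectors $e_a$ whose dual functionals $e_a^*$ have norm one. Then
\[
\sigma^h\le\sum_{|w|=h}\|G_w\|\le\sum_{a,b}\sum_{|w|=h}|e_a^*G_we_b|\le n^2\max_{S\in\mathcal S_h}\|S\| .
\]
The first inequality is submultiplicativity. The last follows by choosing the phases $z_w$ separately for each pair $(a,b)$. Therefore $\hat\rho(\mathcal S_h)\ge\sigma^h/n^2$.

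Take $h=1+\lfloor\log(n^2b_n)/\delta\rfloor$, apply \eqref{eq:bochi} to $\mathcal S_h$, and put $k=qh$. This $k$ obeys the stated bound. Each word of length $k$ splits uniquely into $q$ words of length $h$, so $P=\sum_{|w|=k}z_wG_w$ with $|z_w|\le1$. By \eqref{eq:low}, $P$ has an eigenpair $(\zeta,v)$ with $|\zeta|>\gamma^{-k}$. With $\lambda_w=z_w/\zeta$,
\begin{equation}\label{eq:eig}
v=\sum_{|w|=k}G_w(\lambda_wv),\qquad|\lambda_w|<\gamma^k .
\end{equation}
Taking real and imaginary parts as in Lemma~\ref{lem:gram}~iii) gives a real $T$ of full column rank and commuting $\Lambda_w$ with $T=\sum_wG_wT\Lambda_w$ and $\rho(\Lambda_w)<\gamma^k$. Set $\mathcal V=\img T$ and $M_wT=T\Lambda_w$, and use the open-loop products on a complement of $\mathcal V$. By \eqref{eq:bez}, this is a closed loop.
\end{proof}

We now prove the following by induction on $n$. Every transverse $\Sigma$ of dimension at most $n$ with $\varrho(\Sigma)\le\gamma e^{-\delta}$ has a $k$-step closed loop, for some $k\le c_n(1+1/\delta)$, that is block triangular, with commuting matrices in each diagonal position and spectral radii less than $\gamma^k$. Such a family generates a solvable Lie algebra, so i) and ii) will follow. Dimension zero is trivial, with $c_0=1$.

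Apply Claim~\ref{clm:eig}, and replace the maps of $\Sigma^k$ by the $M_w$. This does not change its trees. The induced maps on $\X/\mathcal V$, together with the image of the subspace of $\Sigma^k$, define a transverse tree system $\bar\Sigma$. Trees of $\Sigma^k$ project to trees of $\bar\Sigma$, so $\varrho(\bar\Sigma)\le\gamma^ke^{-k\delta}$. Conversely, every tree of $\bar\Sigma$ lifts node by node to a tree of $\Sigma^k$, starting from any representative of its root.

By induction, $\bar\Sigma$ has a $k'$-step closed loop of the required form, with spectral radii less than $\gamma^{kk'}$ and $k'\le c_{n-1}(1+1/(k\delta))$. For a basis of a complement of $\mathcal V$, lift the trees of this closed loop. For a basis of $\mathcal V$, use the trees generated by the $M_w$. The resulting $kk'$-step closed loop of $\Sigma$ leaves $\mathcal V$ invariant and induces the chosen closed loop on $\X/\mathcal V$. On $\mathcal V$ it consists of products of $k'$ of the commuting $M_w$, which have spectral radii less than $\gamma^{kk'}$. Finally,
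\[
kk'\le c_{n-1}(k+1/\delta)\le c_{n-1}(a_n+1)(1+1/\delta),
\]
which completes the induction.

\subsubsection*{Part iii)}

The matrices $G_i$ of the statement are those in the proof of Claim~\ref{clm:eig}, so \eqref{eq:low} gives $\rho^\star\ge1/\sigma$. Let $\gamma>1/\sigma$, and let $\mathcal W$ be the space of roots of infinite trees with $\|x_w\|=O(\gamma^{|w|})$. The derivation of \eqref{eq:eig} used only that $\sigma\ge e^\delta/\gamma$ for some $\delta>0$. Repeating the closed loop obtained from it shows that $\mathcal W\ne\{0\}$.

If $x\in\mathcal W$, attach its tree at child $i$ of a new root, and attach zero trees at the other children. The new root is $G_ix$, so $G_i\mathcal W\subset\mathcal W$. Hence $\mathcal W=\R^n$. Trees for a basis of $\R^n$ then define a causal controller with rate $\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Number the subsystems so that $r_1\ge2$. Since (T) fails, some nonzero vectors $p_j\in\Cs_j$, $j\in J$, satisfy a linear relation with all coefficients nonzero. Choose $v\notin\img B_1$ with every $p_j^Tv\ne0$, and rescale so that $p_j^Tv=1$. The coefficients of the relation then sum to zero. Splitting them by sign gives a partition $J=J_1\cup J_2$ with
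\begin{equation}\label{eq:dep}
\sum_{j\in J_1}\alpha_jp_j=\sum_{j\in J_2}\alpha_jp_j,\qquad\alpha_j>0,\qquad\sum_{j\in J_1}\alpha_j=\sum_{j\in J_2}\alpha_j=1 .
\end{equation}
Label the parts so that $1\notin J_2$. Choose independent $q_1,q_2\in\Cs_1$ with $q_a^Tv=1$, taking $q_1=p_1$ if $1\in J_1$. Choose a matrix $Q$ with $q_a^TQ=a\,q_a^T$ for $a=1,2$. For $j\in J_a$, put $f_j=p_j-q_a$. Then $f_j^Tv=0$, $f_1=0$ if $1\in J$, and
\begin{equation}\label{eq:diff}
q_2-q_1=\sum_{j\in J_1}\alpha_jf_j-\sum_{j\in J_2}\alpha_jf_j .
\end{equation}
Let $\mathcal Z$ be the span of $q_1$, $q_2$ and the $p_j$. For $\kappa,\epsilon>0$, define
\begin{equation}\label{eq:cex}
A_1=\epsilon Q,\qquad A_j=\kappa vf_j^T\quad(j\in J\setminus\{1\}),\qquad A_i=0\quad\text{otherwise}.
\end{equation}
The matrices $vf_j^T$ are strictly upper triangular in any basis that starts with $v$. For fixed $\kappa$, a diagonal rescaling of that basis followed by a small choice of $\epsilon$ makes all the matrices \eqref{eq:cex} as small as desired in a common Euclidean norm.

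\medskip
i) Take $\kappa=3\Gamma$, and choose $\epsilon$ so that \eqref{eq:cex} is quadratic at level $\Gamma^{-2}$. Suppose that the monodromy matrices are block conformal in a basis $[T_1\cdots T_s]$. Let $T$ be the first $T_l$ that is not annihilated by all of $\mathcal Z$. For $p\in\mathcal Z$ and $|w|\le k$, put $|p|_w=\|p^T\Psi_wT\|$. If $|w|=k$, then $p^T\Psi_wT=p^TT\Lambda_w$ with $\Lambda_w$ conformal, and so
\begin{equation}\label{eq:leaf}
|p|_w=t_w|p|_\emptyset,\qquad t_w:=\rho(\Lambda_w)\le\rho(\Psi_w).
\end{equation}
For $|w|<k$, whatever the gains,
\begin{equation}\label{eq:step}
|q_a|_{w1}=a\epsilon|q_a|_w,\qquad|p_j|_{wj}=\kappa|f_j|_w\quad(j\in J\setminus\{1\}).
\end{equation}
Apply \eqref{eq:leaf} to the word $1\cdots1$. Since $\epsilon^k\ne(2\epsilon)^k$, we get $|q_a|_\emptyset=0$ for some $a$. Extending an arbitrary word by ones to length $k$, and using \eqref{eq:leaf} and \eqref{eq:step}, gives $|q_a|_w=0$ for every $w$.

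Put $\varphi(w)=\max_{j\in J\setminus\{1\}}|f_j|_w$. By \eqref{eq:diff}, both $|q_1|_w$ and $|q_2|_w$ are at most $2\varphi(w)$, and hence $|p_j|_w\le3\varphi(w)$ for all $j\in J$. In particular, $\varphi(\emptyset)>0$ by the choice of $T$. If $|w|<k$ and $j$ attains the maximum in $\varphi(w)$, then
\[
3\varphi(wj)\ge|p_j|_{wj}=3\Gamma\varphi(w).
\]
So some word of length $k$ has $\varphi(w)\ge\Gamma^k\varphi(\emptyset)$, and \eqref{eq:leaf} gives $t_w\ge\Gamma^k$.

\medskip
ii) Take $\kappa=2$ and subtract $I$ from each matrix in \eqref{eq:cex}. For small $\epsilon$, the resulting $A_i$ have a CQLF. They satisfy
\[
A_1^Tq_a=(a\epsilon-1)q_a,\qquad A_j^Tp_j=p_j-2q_b\quad(j\in J_b\setminus\{1\}).
\]
Suppose that a feedback as in ii) exists. By Lemma~\ref{lem:lie}, the closed loop is block conformal. Choose $T$ as in i), let $\Lambda_i$ be the corresponding diagonal blocks, with parameters $\theta_i<0$, and write $\hat p=T^Tp$. For $p\in\mathcal Z\cap\Cs_i$ we have $T^TA_i^Tp=\Lambda_i^T\hat p$. All eigenvalues of $\Lambda_1$ have the same real part, so $\hat q_a=0$ for some $a$.

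For $j\in J_b\setminus\{1\}$ we have $(I-\Lambda_j^T)\hat p_j=2\hat q_b$, and therefore $2\hat p_j^T\hat q_b=(1-\theta_j/2)\|\hat p_j\|^2$. Thus $\hat p_j=0$ if $\hat q_b=0$, and $\hat p_j^T\hat q_b>0$ otherwise. The same is true for $j=1\in J_1$, since then $p_1=q_1$. Now take $b\ne a$. By \eqref{eq:dep}, $\sum_{j\in J_b}\alpha_j\hat p_j=0$, which forces $\hat q_b=0$. Hence all of $\mathcal Z$ annihilates $T$, a contradiction.

\medskip
iii) Here we use a different construction. Choose a basis $v_1,\dots,v_n$ such that every $E_i[v_1\cdots v_{r_i}]$ is invertible, as is true of a generic basis. Since $\sum_ir_i-2\ge n-1$, there are integers $0\le d_1\le r_1-2$ and $0\le d_i\le r_i$, $i\ge2$, with sum $n-1$. Split $v_2,\dots,v_n$ into consecutive groups of sizes $d_2,\dots,d_N,d_1$.

For $i\ge2$, let $W_i$ map the group of size $d_i$, in order, to $v_1,\dots,v_{d_i}$. Let $W_1$ map the last group to $v_2,\dots,v_{d_1+1}$. Each $W_i$ annihilates the other basis vectors. Since $d_1\le n-2$, all $W_i$ are strictly upper triangular in this basis. Also $\bigcap_i\ker(E_iW_i)=\R v_1$.

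For $a=1,2$, let $q_a\in\Cs_1$ satisfy $q_a^Tv_1=1$, $q_a^Tv_{r_1}=a$, and $q_a^Tv_b=0$ for $1<b<r_1$. Then $q_a^TW_1=0$. Choose $Q$ with $q_a^TQ=a\,q_a^T$, and set
\[
A_1=\kappa W_1+\epsilon Q,\qquad A_i=\kappa W_i\quad(i\ge2),\qquad0<\epsilon\le1 .
\]
Suppose that \eqref{eq:gram} holds with $\tr Y=1$ and $\theta_i\in[0,1]$. Then $\|E_iW_iY^{1/2}\|=O(1/\kappa)$, uniformly in $Y$ and $\epsilon$. For large $\kappa$, compactness forces $Y$ to be close to $v_1v_1^T/\|v_1\|^2$, so $q_a^TYq_a>0$ for both $a$. Since $q_a^TA_1=a\epsilon q_a^T$, equation \eqref{eq:gram} gives both $\theta_1=\epsilon^2$ and $\theta_1=4\epsilon^2$, which is impossible.

Fix such a $\kappa$, and choose $\epsilon$ so small that the $A_i$ have a CQLF. Having a CQLF is an open property. So is the nonexistence of $(Y,\theta_i)$ as above, because these variables range over a compact set. By Lemma~\ref{lem:gram}~i), the first block of a stable block conformal closed loop would supply such a solution. \qed

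\subsection{Proof of Theorem~\ref{thm:open}}

All the sets below are semialgebraic, and we count their dimensions through the fibres of projections \cite{BCR}. Put $\tau(r)=r(r+1)/2$, and let $\sum'$ denote summation over the $i$ with $r_i\ge2$. Condition \eqref{eq:thr} says that
\[
\nu:=\tau(n)-{\sum}'\big(\tau(r_i)-1\big)\ge1 .
\]
Both directions use the ratio
\[
\omega_s(r):=\frac{\tau((r-s)_+)}{\tau(r)-1},\qquad r\ge2,\quad s\ge1 .
\]
It vanishes for $r\le s$, and equals $\frac{r-s}{r-1}\cdot\frac{r-s+1}{r+2}$ for $r>s$. The first factor is nondecreasing in $r$ and the second is strictly increasing. Hence, for $2\le r<n$,
\begin{equation}\label{eq:mono}
\omega_s(r)\le\omega_s(n)<1,\qquad\text{and}\qquad\omega_s(r)<\omega_s(n)\ \text{ if }s<n .
\end{equation}

\subsubsection*{Nonempty interior}

Assume that $\nu\ge1$. The count in the next proof stratifies by symmetry, in the manner used for moment maps of quivers \cite{CB}.

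\begin{claim}\label{clm:onto}
There are subspaces $\Cs_i$ of dimensions $r_i$ and skew-symmetric matrices $S_i$ such that the linear map
\begin{equation}\label{eq:der}
(X,\theta_1,\dots,\theta_N)\longmapsto\big(E_i([S_i,X]-\theta_iI)E_i^T\big)_{i\in\Ind},\qquad X=X^T,
\end{equation}
is onto the product of the spaces of symmetric $r_i\times r_i$ matrices.
\end{claim}
\begin{proof}
Indices with $r_i\le1$ can be ignored, because $\theta_i$ is free. Let $\mathcal P$ be the manifold of all choices of $(\Cs_i,S_i)$. Let $\mathcal J$ be the set of pairs, consisting of a point of $\mathcal P$ and a symmetric $X$, such that
\begin{equation}\label{eq:inc}
\tr\big(D[S_i,X]\big)=0\quad\text{for all traceless symmetric $D$ with }\img D\subset\Cs_i
\end{equation}
holds for every $i$. Condition \eqref{eq:inc} says that $E_i[S_i,X]E_i^T$ is a multiple of $E_iE_i^T$. Each fibre of $\mathcal J\to\mathcal P$ is thus a vector space of dimension at least $\nu$, with equality exactly when \eqref{eq:der} is onto. It suffices to prove that $\dim\mathcal J\le\dim\mathcal P+\nu$.

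The pairs with $X\in\R I$ have dimension $\dim\mathcal P+1\le\dim\mathcal P+\nu$. Consider next the matrices $X$ whose eigenspaces $\mathcal V_a$ have prescribed dimensions $n_a=n-s_a$, where $1\le s_a<n$. They form a set of dimension $\tau(n)-\sum_a(\tau(n_a)-1)$. Fix such an $X$ and an index $i$, and put $k_a=\dim(\Cs_i\cap\mathcal V_a)$.

A subspace $\Cs_i$ with prescribed $k_a$ is obtained by choosing its intersections with the $\mathcal V_a$ and then a subspace containing their sum. In the Grassmannian, such subspaces therefore have codimension at least
\[
\sum_ak_a(n-r_i)-\sum_ak_a(n_a-k_a)=\sum_ak_a(s_a-r_i+k_a).
\]
Next, $\tr(D[S_i,X])=\tr(S_i[X,D])$, and $[X,D]$ is skew-symmetric. The symmetric $D$ with image in $\Cs_i$ that commute with $X$ form a space of dimension $\sum_a\tau(k_a)$. So \eqref{eq:inc} imposes at least $\tau(r_i)-1-\sum_a\tau(k_a)$ independent linear conditions on $S_i$. Since
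\[
\tau(k)-k(s-r+k)=\sum_{l=0}^{k-1}(r-s-l)\le\tau((r-s)_+),
\]
the pairs $(\Cs_i,S_i)$ satisfying \eqref{eq:inc} have codimension at least $\tau(r_i)-1-\sum_a\tau((r_i-s_a)_+)$. This part of $\mathcal J$ therefore has dimension at most
\[
\dim\mathcal P+\nu-\sum_a\Big[\tau(n-s_a)-1-{\sum}'\tau((r_i-s_a)_+)\Big].
\]
For $1\le s<n$, \eqref{eq:mono} and $\nu\ge1$ give
\[
{\sum}'\tau((r_i-s)_+)<\omega_s(n)(\tau(n)-1)=\tau(n-s).
\]
Both ends are integers, so every square bracket above is nonnegative.
\end{proof}

Take $\img B_i=\Cs_i^\perp$, with $\Cs_i$ and $S_i$ from Claim~\ref{clm:onto}. In continuous time, put $A_i=S_i-I$. Then $Y=I$, $\theta_i=-2$ solves \eqref{eq:gram}, and the derivative of those equations with respect to $(Y,\theta_i)$ is \eqref{eq:der}. In discrete time, put $A_i=\frac12e^{\epsilon S_i}$. Then $Y=I$, $\theta_i=\frac14$ solves \eqref{eq:gram}. Since
\[
\epsilon^{-1}\big(e^{\epsilon S_i}Xe^{-\epsilon S_i}-X\big)\longrightarrow[S_i,X]\qquad(\epsilon\to0),
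\]
the derivative is again onto for small $\epsilon>0$.

The $E_i$ can be chosen to depend smoothly on the $B_i$ near this system. By the implicit function theorem, every nearby system has a nearby solution of \eqref{eq:gram}, with $Y>0$. Lemma~\ref{lem:gram}~ii) then gives a stable closed loop consisting of a single conformal block.

\subsubsection*{Measure zero}

A semialgebraic set with empty interior has measure zero. We may work with the pairs $(E_i,F_i)$, where $F_i=E_iA_i$. Indeed, all pairs near those of a system $(A_i^0,B_i^0)$ come from nearby systems, namely
\[
A_i=A_i^0+E_i^\dagger(F_i-E_iA_i^0),\qquad B_i=(I-E_i^\dagger E_i)B_i^0 .
\]
It thus suffices to show that the relevant pairs have positive codimension.

Assume that $\nu<1$. The first block of a block conformal closed loop gives a solution of \eqref{eq:gram} with $\tr Y=1$ and some rank $d\ge1$. Put $\phi(r)=\tau(r)-\tau((r-d)_+)$. These matrices $Y$ form a set of dimension $\phi(n)-1$.

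Fix $Y=TT^T$ with $T\in\R^{n\times d}$, an index $i$ with $r_i\ge2$, and $\theta_i$. The linear map $(E_i,F_i)\mapsto[E_iT\;\;F_iT]$ is onto $\R^{r_i\times2d}$. In discrete time with $\theta_i=0$, equation \eqref{eq:gram} says that $F_iT=0$, which has codimension $r_id\ge\phi(r_i)$. In every other case, it says that the rows of $[E_iT\;\;F_iT]$ span a totally isotropic subspace for a nondegenerate quadratic form on $\R^{2d}$. Such subspaces of dimension $k\le d$ form a manifold of dimension $k(2d-k)-\tau(k)$. The corresponding matrices of rank $k$ thus form a set of dimension
\[
r_ik+k(2d-k)-\tau(k).
\]
This increases with $k$ up to $k=\min\{r_i,d\}$, where it equals $2dr_i-\phi(r_i)$. So the codimension is again at least $\phi(r_i)$.

Now let the $\theta_i$ and $Y$ vary. Since $\phi(r)-1=(\tau(r)-1)(1-\omega_d(r))$, inequality \eqref{eq:mono} shows that the resulting set of pairs has codimension at least
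\[
{\sum}'\big(\phi(r_i)-1\big)-\big(\phi(n)-1\big)\ge\big(1-\omega_d(n)\big)(1-\nu)>0 .
\]
There are finitely many values of $d$, so the first assertion of the theorem is proved.

Finally, a solvable closed loop has a common eigenvector $v\in\C^n$, so that $F_iv=\lambda_iE_iv$. For fixed $v$ and $\lambda_i$, these are $\sum_ir_i$ independent linear conditions on complex pairs $(E_i,F_i)$. The line $\C v$ has $n-1$ parameters, and there is one more for each $i$ with $r_i\ge1$. If $\sum_i(r_i-1)_+>n-1$, the pairs therefore lie in a proper complex algebraic set, whose real points have measure zero. \qed

\begin{thebibliography}{99}

\bibitem{DRI}
J.~Daafouz, P.~Riedinger and C.~Iung, ``Stability analysis and control synthesis for switched systems: a switched Lyapunov function approach,'' \emph{IEEE Trans. Automatic Control}, vol.~47, pp.~1883--1887, 2002.

\bibitem{LHM}
D.~Liberzon, J.~P. Hespanha and A.~S. Morse, ``Stability of switched systems: a Lie-algebraic condition,'' \emph{Systems and Control Letters}, vol.~37, pp.~117--122, 1999.

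\bibitem{AL}
A.~A. Agrachev and D.~Liberzon, ``Lie-algebraic stability criteria for switched systems,'' \emph{SIAM J. Control Optim.}, vol.~40, pp.~253--269, 2001.

\bibitem{HBF}
H.~Haimovich, J.~H. Braslavsky and F.~E. Felicioni, ``Feedback stabilisation of switching discrete-time systems via Lie-algebraic techniques,'' \emph{IEEE Trans. Automatic Control}, vol.~56, pp.~1129--1135, 2011.

\bibitem{HB10}
H.~Haimovich and J.~H. Braslavsky, ``Feedback stabilisation of switched systems via iterative approximate eigenvector assignment,'' arXiv:1009.2032, 2010.

\bibitem{HB11}
H.~Haimovich and J.~H. Braslavsky, ``Sufficient conditions for the genericity of feedback stabilisability of switching systems via Lie-algebraic solvability,'' arXiv:1109.3070, 2011.

\bibitem{H16}
H.~Haimovich, ``Simultaneous triangularization of switching linear systems: arbitrary eigenvalue assignment and genericity,'' \emph{IEEE Trans. Automatic Control}, vol.~61, 2016.

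\bibitem{HGWTR}
M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk and J.~Reger, ``Feedback rectifiable pairs and stabilization of switched linear systems,'' arXiv:2308.10591, 2023.

\bibitem{LD}
J.-W. Lee and G.~E. Dullerud, ``Uniform stabilization of discrete-time switched and Markovian jump linear systems,'' \emph{Automatica}, vol.~42, pp.~205--218, 2006.

\bibitem{ADG}
T.~Alves Lima, M.~Della Rossa and A.~Girard, ``Feedback stabilization of switched systems under arbitrary switching: a convex characterization,'' arXiv:2506.03759, 2025.

\bibitem{PAG}
F.~Picchiotti, T.~Alves Lima and A.~Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.

\bibitem{Jac}
N.~Jacobson, \emph{Lie Algebras}. Interscience, 1962.

\bibitem{BP}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

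\bibitem{PD}
A.~Packard and J.~Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol.~29, pp.~71--109, 1993.

\bibitem{Pro}
V.~Yu. Protasov, ``The generalized joint spectral radius. A geometric approach,'' \emph{Izvestiya: Mathematics}, vol.~61, pp.~995--1030, 1997.

\bibitem{RS}
G.-C. Rota and G.~Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol.~22, pp.~379--381, 1960.

\bibitem{Boc}
J.~Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.}, vol.~368, pp.~71--81, 2003.

\bibitem{BCR}
J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CB}
W.~Crawley-Boevey, ``Geometry of the moment map for representations of quivers,'' \emph{Compositio Math.}, vol.~126, pp.~257--293, 2001.

\end{thebibliography}

\end{document}
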